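# Minimax Cox Regression from a Single Locally Private Release of Survival Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under local differential privacy (LDP), a survival record is randomized by its owner, who often cannot be queried again. We determine how accurately the Cox model can be fitted from such a single release when the time, the event indicator and the covariates are all protected and the censoring distribution is arbitrary. For $n$ records with privacy budget $\epsilon$, let $N=n\epsilon^2$. Over all non-interactive mechanisms and all estimators, the minimax rate for the regression coefficient is $(\log N/N)^{1/2}$. Uniform root-$n$ estimation is thus impossible, even in a two-arm study with a smooth hazard, although two rounds of collection restore it. For the survival probability at one time fixed in advance, with or without covariates, the minimax rate is $N^{-1/2}\log N$. One mechanism, using one data-dependent bit per record, attains both rates without smoothness assumptions. The regression estimator is based on a de-biased convex loss, weighted through the logarithmic potential of the observed times. Its risk is polynomial in the number of covariates, and a one-step version gives uniformly valid confidence intervals.

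**Keywords:** censoring; Cox model; differential privacy; logarithmic potential; minimax rate; survival analysis.

## 1. Introduction

Findings from time-to-event studies are most often reported as hazard ratios from the model of Cox (1972). Every field needed to fit this model is sensitive: when follow-up ended, whether it ended in an event, and which treatments and risk factors were present. Local differential privacy (Dwork et al., 2006; Kasiviswanathan et al., 2011; Duchi et al., 2018) protects these fields without a trusted curator. Registries and cohort studies call for its non-interactive form, in which each participant reports once through a mechanism chosen before any data are seen.

Earlier work does not show what such a release can support. Xiong, Chen and Fan (2026) add Laplace noise to the log times, flip the event indicators, and recover the survivor function by deconvolution. For $r$ times differentiable sub-densities, their uniform error is of order $\{\log n/(n\epsilon_{\rm time}^4)\}^{r/(2r+3)}$, where $\epsilon_{\rm time}$ is the budget spent on the time. They use this bound to relate sample size to privacy, and they leave regression open. Egéa and Escobar-Bach (2025) obtain minimax rates when only the indicators are private. Hung and Yu (2025) find the rates of federated private Cox regression up to logarithmic factors, and Hung and Yu (2026) study private tests. The federated regression algorithm is interactive and forms risk sets within each server. It needs many records per server, which excludes the local model.

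The difficulty is that the partial likelihood compares each event with records held by other people. Locally private pairwise statistics have been studied by Bell et al. (2020), Cormode and Markov (2023) and Ghazi et al. (2023). The last authors tie their non-interactive error, up to logarithmic factors, to the factorization norms of Edmonds et al. (2020). They also show that interaction helps, as Butucea et al. (2023) do for the quadratic functional. For uncensored data, Randrianarisoa et al. (2025) construct one release that serves many functionals of a smooth density, and Liu et al. (2026) prove that the integrated squared risk for a distribution function is of order $(\log N)^2/N$. These results do not settle the Cox problem. Censoring can make the risk sets discontinuous at unknown times. Moreover, the coefficient is identified by infinitely many weighted estimating equations, and the analyst may choose among them after seeing the release.

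In this paper, we prove that the non-interactive minimax mean squared errors are of exact order
$$
\frac{\log N}{N}\quad\text{for the Cox coefficient},\qquad \frac{(\log N)^2}{N}\quad\text{for a survival probability}.
$$
The lower bounds cover every mechanism, including those with public randomness. The upper bounds need a bounded baseline hazard but no smoothness. We also construct confidence intervals for the coefficient and show that a second round removes its logarithm. To our knowledge, this is the first minimax rate for Cox regression from locally private records.

Several tools are borrowed. The mechanism combines randomized response (Warner, 1965), sampling of a Haar level (Cormode et al., 2019) and random Fourier features (Rahimi and Recht, 2007). The loss is a censored version of the exponential ranking loss of Freund et al. (2003). Martin-Magniette and Taupin (2006) used weights to suppress known singularities in a hazard model with covariate error. Here the singularities are unknown and may be dense. The main new steps are a data-driven weight that suppresses all of them at bounded cost, and a family of random censoring laws showing that no procedure does better. Both draw on the classical idea of logarithmic capacity (Landkof, 1972).

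Section 2 presents the mechanism, the estimators and their properties. Section 3 discusses the results and their limitations. All proofs are in the Supplementary Materials.

## 2. Methodology

### 2.1 Preliminary on Local Differential Privacy for the Cox Model

Scale follow-up to $[0,1]$. Let $T$ be the event time, $C\in[0,1]$ the censoring time and $X\in\mathbb R^d$ the covariate. A record is $O=(U,\delta,X)$, where $U=\min(T,C)$ and $\delta=1(T\le C)$. The hazard of $T$ given $X$ is
$$
\lambda(t\mid X)=\lambda_0(t)\exp(\beta^\top X). \tag{1}
$$
The targets are $\beta$ and $S_0(t)=\exp\{-\Lambda_0(t)\}$, where $\Lambda_0(t)=\int_0^t\lambda_0$. Without covariates ($d=0$), $S_0$ is the survivor function of $T$.

**Definition 1 (non-interactive $\epsilon$-LDP).** A public seed is drawn independently of the records. Given the seed, individual $i$ independently releases $Z_i\sim Q_i(\cdot\mid O_i)$, with values in a standard Borel space. Each $Q_i$ may depend on the seed and must satisfy $Q_i(A\mid o)\le e^\epsilon Q_i(A\mid o')$ for all $A,o,o'$.

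Our mechanism is as follows. Put $\kappa=\tanh(\epsilon/2)$ and $J=\lceil\frac35\log_2N\rceil$. For $0\le j\le J$, let $\mathcal D_j$ be the partition of $[0,1]$ into $2^j$ dyadic intervals, each closed on the left, with the last also containing 1. The intervals of $\mathcal D_J$ are called *cells*. The Haar function $\psi_I$ equals 1 on the left half of $I$, $-1$ on the right half, and 0 elsewhere. We add a level $\mathcal D_{-1}$ with a single index $I$, for which $\psi_I\equiv1$ and $|I|=1$. With $f_I=|I|^{-1}\int f\psi_I$, the projection
$$
\Pi f=\sum_{j=-1}^{J-1}\sum_{I\in\mathcal D_j}f_I\psi_I
$$
replaces $f$ by its cell averages. Choose probabilities $p_j\propto(j+2)^{-2}+J^{-1}$ for $-1\le j<J$. They satisfy
$$
p_j^{-1}\le4\min\{(j+2)^2,J\}. \tag{2}
$$

Individuals are assigned in advance to give either a *risk report* or an *event report*. Each one independently draws a level $j\sim p$, fair signs $(\sigma_I)_{I\in\mathcal D_j}$, a vector $\omega\sim\mathcal N(0,I_d)$ and a uniform phase $\phi\in[0,2\pi]$. For a risk report, the individual computes
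$$
q=e^{(|X|^2-1)/2}\cos(\omega^\top X+\phi)\sum_{I\in\mathcal D_j}\sigma_I\psi_I(U).
$$
For an event report, $q$ is also multiplied by $\delta$. We will assume $|X|\le1$, so that $|q|\le1$. The release is
$$
Z=(j,\sigma,\omega,\phi,B),\qquad B=\pm1\ \text{ with probability }\ (1\pm\kappa q)/2. \tag{3}
$$
Only $B$ depends on the record. Since $(1+\kappa)/(1-\kappa)=e^\epsilon$, the mechanism satisfies Definition 1.

### 2.2 Proposed De-biased Estimation

We first identify $\beta$ without privacy. For $a\in\mathbb R^d$, define
$$
R(t,a)=\mathbb E\{1(U\ge t)e^{a^\top X}\},\qquad A(t,a)\,dt=\mathbb E\{\delta1(U\in dt)e^{a^\top X}\}.
$$
If $T$ and $C$ are independent given $X$, then (1) yields $A(t,a)=\lambda_0(t)R(t,\beta+a)$. For a weight $w\ge0$, consider the loss
$$
\ell(b)=\int_0^1w(t)A(t,-b/2)R(t,b/2)\,dt. \tag{4}
$$
Let $(U',X')$ be an independent copy of $(U,X)$. Symmetrizing over the two copies gives
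$$
\ell(b)=\int_0^1w(t)\lambda_0(t)\,\mathbb E\Big[1(U\wedge U'\ge t)\,e^{\beta^\top(X+X')/2}\cosh\frac{(b-\beta)^\top(X'-X)}2\Big]dt. \tag{5}
$$
Thus $\ell$ is convex and is minimized at $\beta$, whatever the weight and the censoring law.

To estimate $\ell$, attach to each report the de-biasing kernel
$$
\mathcal K(t,a)=\frac{B\,\zeta(a)}{\kappa p_j}\sum_{I\in\mathcal D_j}\frac{\sigma_I\psi_I(t)}{|I|},\qquad \zeta(a)=2e^{(1+|a|^2)/2}\cos(\omega^\top a+\phi).
$$
The signs are orthonormal, and $\mathbb E\{2\cos(\omega^\top x+\phi)\cos(\omega^\top a+\phi)\}=e^{-|x-a|^2/2}$. Hence a risk report satisfies
$$
\mathbb E\Big\{\int\mathcal K(t,a)f(t)\,dt\,\Big|\,O\Big\}=e^{a^\top X}\,\Pi f(U), \tag{6}
$$
and an event report satisfies (6) with an extra factor $\delta$. A *batch of size $m$* consists of $m$ reports of each type. From a batch we form
$$
\widehat A(t,a)=\frac1m\sum_{i\ \rm event}\mathcal K_i(t,a),\qquad \widehat R(t,a)=\frac1m\sum_{i\ \rm risk}\int_t^1\mathcal K_i(u,a)\,du.
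$$
Substituting these in (4) defines $\widehat\ell$.

The analyst divides the reports into an initial and a final batch, each of size $\lfloor n/6\rfloor$, and $k_*=\lfloor N^{1/3}\rfloor$ middle batches of size $\lfloor n/(6k_*)\rfloor$. All the steps below are post-processing of the single release (3).

The initial batch determines the weight. Let $\mu$ be the law of $U$. By (6), $\widehat\mu(I)=m^{-1}\sum_{i\ \rm risk}\int_I\mathcal K_i(t,0)\,dt$ is unbiased for $\mu(I)$ on dyadic intervals of level at most $J$. Let $\widetilde\mu$ be the probability measure, uniform within cells, that minimizes $\sum_{j=0}^J\sum_{I\in\mathcal D_j}\{\widetilde\mu(I)-\widehat\mu(I)\}^2$. Writing $I_j(t)$ for the interval of $\mathcal D_j$ that contains $t$, we take
$$
w(t)=e^{-V(t)},\qquad V(t)=\sum_{j=0}^J\widetilde\mu\{I_j(t)\}. \tag{7}
$$
The function $V$ is a dyadic version of the logarithmic potential $\int\log|t-u|^{-1}\mu(du)$. The weight therefore discounts events close to times at which many people leave the risk set.

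The middle batches estimate $\beta$. With $M$ and $\rho$ as in Assumptions 2 and 3 below, put $\alpha=\rho e^{-M-2M^2}/(2M^3)$ and $\bar\alpha=Me^{3M}$. Let $\widehat\ell_k$ be the loss from middle batch $k$, for $0\le k<k_*$. Starting from $b_0=0$, set
$$
b_{k+1}=\operatorname{Proj}_{\{|b|\le M\}}\big\{b_k-\gamma_k\nabla\widehat\ell_k(b_k)\big\},\qquad \gamma_k=(\bar\alpha+\alpha k/3)^{-1},\qquad \widehat\beta=b_{k_*}. \tag{8}
$$

The final batch estimates $S_0$. Among non-increasing functions that are constant on cells and take values in $[e^{-M}/M,e^M]$, let $\widetilde R$ be one closest to $\widehat R(\cdot,\widehat\beta)$ in $L^1$. Our Breslow-type estimator is
$$
\widehat S(t)=\exp[-\max\{\widehat\Lambda(t),0\}],\qquad \widehat\Lambda(t)=\int_0^t\frac{\widehat A(u,0)}{\widetilde R(u)}\,du. \tag{9}
$$

The final batch also provides standard errors. Let $\widehat x_i$ be the value of $\nabla\widehat\ell(\widehat\beta)$ when $\widehat A$ is computed from event report $i$ alone. Let $\widehat y_i$ be its value when $\widehat R$ is computed from risk report $i$ alone. Let $\widehat\Omega$ be the sum of the sample covariance matrices of the $\widehat x_i$ and of the $\widehat y_i$. Define
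$$
\widehat H=\nabla^2\widehat\ell(\widehat\beta),\qquad \check\beta=\widehat\beta-\widehat H^{-1}\nabla\widehat\ell(\widehat\beta),\qquad \widehat\Sigma=m^{-1}\widehat H^{-1}\widehat\Omega\widehat H^{-1}, \tag{10}
$$
with any convention when $\widehat H$ is singular.

### 2.3 Asymptotic Properties

Fix $M\ge6$ and $\bar\epsilon<\infty$, and let $0<\epsilon\le\bar\epsilon$. The class $\mathcal P$ consists of the models (1) that meet the following conditions.

**Assumption 1.** The records are independent and identically distributed, and $T$ is independent of $C$ given $X$.

**Assumption 2.** $|X|\le1$, $|\beta|\le M$, $\lambda_0\le M$ and $\Lambda_0(1)\ge1/M$.

**Assumption 3.** $\Pr(U=1)\ge1/M$ and $\operatorname{Var}(X\mid U=1)\succeq\rho I_d$, where $\rho>0$.

These are quantitative forms of the usual boundedness and non-degeneracy conditions for the Cox model (Andersen and Gill, 1982). Censoring may depend on the covariates and may have atoms. The assumptions force $\rho\le1/d$, and a well-conditioned design has $\rho\asymp1/d$. Unless stated otherwise, constants in $\lesssim$ depend only on $M$ and $\bar\epsilon$.

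**Theorem 1 (Upper Bounds).** Suppose that $N$ exceeds a constant depending only on $M$ and $\bar\epsilon$. Under the mechanism (3),
$$
\sup_{\mathcal P}\mathbb E|\widehat\beta-\beta|^2\lesssim\frac{\log N}{\rho^3N},\qquad
\sup_{\mathcal P}\sup_{0\le t\le1}\mathbb E\{\widehat S(t)-S_0(t)\}^2\lesssim\frac{(\log N)^2}N+\frac{\log N}{\rho^3N}.
$$
The last term is absent when $d=0$.

**Theorem 2 (Lower Bounds).** Fix $d\ge1$, $\rho\le1/(6d)$, $t_0\in(0,1]$ and an integer $r\ge0$. Let $\mathcal P_r\subset\mathcal P$ consist of the models with $\|\lambda_0-1\|_{C^r}\le1/2$. There is a constant $c_*>0$, not depending on $n$ or $\epsilon$, such that the following holds for all large $N$. For every non-interactive $\epsilon$-LDP mechanism and all estimators $\widetilde\beta$ and $\widetilde S$,
$$
\sup_{\mathcal P_r}\Pr\Big\{|\widetilde\beta-\beta|\ge c_*\sqrt{\frac{\log N}N}\Big\}\ge\frac38,\qquad
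\sup_{\mathcal P_r}\Pr\Big\{|\widetilde S-S_0(t_0)|\ge c_*\frac{\log N}{\sqrt N}\Big\}\ge\frac38.
$$
The second bound also holds when $d=0$.

For fixed $d$ and $\rho\le1/(6d)$, the two theorems give
$$
\inf\sup_{\mathcal P}\mathbb E|\widetilde\beta-\beta|^2\asymp\frac{\log N}N,\qquad \inf\sup_{\mathcal P}\mathbb E\{\widetilde S-S_0(t_0)\}^2\asymp\frac{(\log N)^2}N, \tag{11}
$$
where the infima are over non-interactive mechanisms and estimators. In the next two theorems, $d\ge1$ and $\rho$ are fixed and $N\to\infty$.

**Theorem 3 (Asymptotic Normality and Variance Estimation).** For every unit vector $v$, uniformly over $\mathcal P$,
$$
\frac{v^\top(\check\beta-\beta)}{(v^\top\widehat\Sigma v)^{1/2}}\xrightarrow{d}\mathcal N(0,1),\qquad \widehat\Sigma=O_p\Big(\frac{\log N}N\Big).
$$
Suppose further that the model is fixed, and that the marginal law of $C$ consists of finitely many atoms and a part with a Hölder continuous distribution function. Then $\widehat\Sigma=O_p(1/N)$.

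**Theorem 4 (Two Rounds).** Suppose that the $\epsilon$-LDP channels for half of the individuals may depend on the reports of the other half. Then there is a procedure, in which each individual reports once, that estimates $\beta$ with error $O_p(N^{-1/2})$ uniformly over $\mathcal P$.

*Remark 1.* The rates (11) depend on $n$ and $\epsilon$ only through $n\epsilon^2$. Four times as many records therefore compensate for half the budget. The factor sixteen obtained by Xiong, Chen and Fan (2026) is specific to their release.

*Remark 2.* Without covariates or early censoring, randomized response applied to $1(T>t_0)$ estimates $S_0(t_0)$ at rate $N^{-1/2}$. The proof of Theorem 2 shows that a single censoring atom at an unknown time raises this to $N^{-1/2}\log N$. The bound for $\beta$ is proved by testing $\beta=0$ in a two-arm study, so it also limits the power of every non-interactive private log-rank test.

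*Remark 3.* The following heuristic explains the first rate in (11). Suppose that one arm is censored at $K$ unknown times, each with mass about $1/K$. Estimating the event counts up to those times contributes variance $(\log N)^2/(KN)$. Discarding a neighbourhood of each time contributes $K/N$. The smaller of the two is largest when $K\asymp\log N$.

## 3. Discussion and Conclusion

One locally private release supports consistent Cox regression and valid confidence intervals with no model for censoring. In the worst case, its error exceeds the parametric order $N^{-1/2}$ by a factor of order $\sqrt{\log N}$, and no mechanism avoids this. The factor disappears for regular censoring laws, without any change to the procedure. It also disappears for all censoring laws if the data can be collected in two stages.

The results have limits. They concern rates for bounded $\epsilon$; the constants are not optimized, and we report no numerical study. The step sizes in (8) use $M$ and $\rho$, although the mechanism does not. The lower bound for $\beta$ uses censoring that differs between arms. Finally, when $\rho\asymp1/d$ our upper bound is $d^3\log N/N$. The lower bound of Hung and Yu (2025), for a closely related class with one record per server, is $d^3/N$. We have not determined how $d$ and $\log N$ combine when both grow.

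---

# Supplementary Materials

Throughout, $N$ is large. We use $\kappa\asymp\epsilon$, $J\asymp\log N$ and $2^J\asymp N^{3/5}$. The symbol $\partial$ denotes any partial derivative in $a$ or $b$ of order between zero and three. For $|a|\le M$,
$$
|\partial e^{a^\top X}|\lesssim1,\qquad \mathbb E|\partial\zeta(a)|^4\lesssim1,
$$
with constants free of $d$.

## A. Proof of Theorem 1

**The variance of one report.** Define
$$
\|f\|_*^2=\sum_{j=-1}^{J-1}p_j^{-1}\sum_{I\in\mathcal D_j}f_I^2.
$$

**Lemma 1.** For a report of either type, a fixed $f\in L^2[0,1]$ and $|a|\le M$,
$$
\mathbb E\Big\{\kappa\int\partial\mathcal K(t,a)f(t)\,dt\Big\}^2\lesssim\|f\|_*^2,\qquad
\mathbb E\Big\{\kappa\int\partial\mathcal K(t,a)f(t)\,dt\Big\}^4\lesssim J\|f\|_*^4.
$$
Moreover:

1. $\|f\|_*^2\lesssim J2^J\|f\|_2^2$.
2. $\|f\|_*^2\lesssim J^2$ if $|f|\le1$ and $f$ has total variation at most 1.
3. $\|f\|_*^2\lesssim1$ if $|f|\le1$ and $f$ is 1-Lipschitz.
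4. $\|1_I\|_*^2\lesssim J$ if $I$ is dyadic.

*Proof.* The quantity in braces is $B\cdot\partial\zeta(a)\cdot p_j^{-1}\sum_{I\in\mathcal D_j}\sigma_If_I$. Here $B^2=1$, and the other two factors are independent. The last factor has second moment $\|f\|_*^2$. By (2), its fourth moment is at most $3\sum_jp_j^{-3}(\sum_{I\in\mathcal D_j}f_I^2)^2\le12J\|f\|_*^4$.

Part 1 follows from (2) and Bessel's inequality $\sum|I|f_I^2\le\|f\|_2^2$. At levels $j\ge0$, every constant $c$ satisfies
$$
|f_I|\le|I|^{-1}\int_I|f-c|. \tag{A.1}
$$
So $\sum_{I\in\mathcal D_j}f_I^2$ is at most 1 in part 2 and at most $2^{-j}$ in part 3. Both parts now follow from (2). In part 4, the nonzero coefficients at levels $j\ge0$ are $\pm|I|/|I'|$ for $I'\supsetneq I$, and their squares sum to at most $1/3$. ∎

Let $\eta=\sum_{j=0}^J\sum_{I\in\mathcal D_j}\{\widetilde\mu(I)-\mu(I)\}^2$. The vector $(\widetilde\mu(I))_I$ is the Euclidean projection of $(\widehat\mu(I))_I$ onto a convex set containing $(\mu(I))_I$. Part 4 of Lemma 1 therefore gives
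$$
\mathbb E\eta\lesssim2^JJ/N. \tag{A.2}
$$

**The potential weight.** The next lemma shows that multiplying by $w$ saves a factor $J$ over part 2 of Lemma 1. For $I\in\mathcal D_j$ with $j\ge0$, put $V_I=\sum_{l=0}^j\widetilde\mu\{I_l(t)\}$, where $t$ is any point of $I$.

**Lemma 2.** Suppose that $|f|\le1$, and that $f$ oscillates by at most $\mu(I)$ on each $I\in\mathcal D_j$, $0\le j<J$. Then, for these $I$,
$$
|(wf)_I|\le e^{-V_I}\{\widetilde\mu(I)+\mu(I)\}, \tag{A.3}
$$
and $\|wf\|_*^2\lesssim J(1+\eta)$. Also $\int V\le2$.

*Proof.* The last claim holds because $\int V=\sum_{j=0}^J2^{-j}$. On $I\in\mathcal D_j$, the function $V-V_I$ is nonnegative and has average $\sum_{l=1}^{J-j}2^{-l}\widetilde\mu(I)\le\widetilde\mu(I)$. Fix $s\in I$. For $t\in I$,
$$
|w(t)f(t)-e^{-V_I}f(s)|\le e^{-V_I}\{V(t)-V_I+\mu(I)\}.
$$
Averaging over $t$ and applying (A.1) proves (A.3). Next,
$$
\sum_{j=0}^{J-1}\sum_{I\in\mathcal D_j}e^{-2V_I}\widetilde\mu(I)^2=\int\sum_{j=0}^{J-1}e^{-2V_{I_j(t)}}\,\widetilde\mu\{I_j(t)\}\ \widetilde\mu(dt)\le\frac12.
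$$
The inequality holds because $\widetilde\mu\{I_j(t)\}$ is the $j$th increment of $V_{I_j(t)}$. The inner sum is thus a lower Riemann sum for $\int_0^\infty e^{-2x}dx$. Since $(\widetilde\mu+\mu)^2\le8\widetilde\mu^2+2(\widetilde\mu-\mu)^2$, the squared coefficients of $wf$ at levels $j\ge0$ sum to at most $4+2\eta$. The coefficient at level $-1$ has modulus at most 1. Now apply (2). ∎

**The bias and the stochastic error.** Condition on the initial batch. Take another batch of size $m$, put $\nu=m\kappa^2$, and fix $|b|\le M$. Let $\bar U$ be drawn uniformly from the cell containing $U$. By (6),
$$
\bar A:=\mathbb E\widehat A=\Pi A,\qquad \bar R(t,a):=\mathbb E\widehat R(t,a)=\mathbb E\{1(\bar U\ge t)e^{a^\top X}\}.
$$
Suppressing the arguments $\mp b/2$, write $\widehat\ell=\bar\ell+\mathcal E_1+\mathcal E_2+\mathcal E_3$, where $\bar\ell=\int w\bar A\bar R$ and
$$
\mathcal E_1=\int w(\widehat A-\bar A)\bar R,\qquad \mathcal E_2=\int w\bar A(\widehat R-\bar R),\qquad \mathcal E_3=\int w(\widehat A-\bar A)(\widehat R-\bar R).
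$$
All three terms have mean zero, since $\widehat A$ and $\widehat R$ are independent.

**Lemma 3.** Conditionally on the initial batch,
$$
|\partial(\bar\ell-\ell)|\lesssim2^{-J},\quad \mathbb E(\partial\mathcal E_1)^2\lesssim\frac{J(1+\eta)}\nu,\quad \mathbb E(\partial\mathcal E_2)^2\lesssim\frac1\nu,\quad \mathbb E(\partial\mathcal E_3)^2\lesssim\frac{2^JJ^3}{\nu^2}.
$$

*Proof.* By the product rule, each derivative is a bounded sum of terms of the same form with differentiated factors. Those factors obey all the bounds used below, so we omit $\partial$.

Let $s,t$ lie in a dyadic interval $I$ of level at most $J$. The indicators $1(\bar U\ge s)$, $1(\bar U\ge t)$ and $1(U\ge t)$ agree unless $U\in I$. Hence
$$
|\bar R(s)-\bar R(t)|+|\bar R(s)-R(t)|\lesssim\mu(I). \tag{A.4}
$$
Summing over cells gives $\|\bar R-R\|_1+\|\Pi\bar R-R\|_1\lesssim2^{-J}$. As $w$ is constant on cells, $\bar\ell-\ell=\int wA(\Pi\bar R-R)$. Since $|wA|\lesssim1$, the first bound follows.

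By (A.4), Lemma 2 applies to a constant multiple of $\bar R$. Together with Lemma 1, this bounds $\mathcal E_1$.

By Fubini's theorem, $\mathcal E_2$ is a centred average of the variables $\int\mathcal K_if$ with $f(u)=\int_0^uw\bar A$. This function is Lipschitz, so part 3 of Lemma 1 applies.

Part 2 of Lemma 1, with $f=1_{[t,1]}$, gives
$$
\sup_t\mathbb E\{\widehat R(t)-\bar R(t)\}^2\lesssim J^2/\nu. \tag{A.5}
$$
Conditioning on $\widehat R$ and using part 1, we get $\mathbb E\mathcal E_3^2\lesssim\nu^{-1}J2^J\,\mathbb E\|\widehat R-\bar R\|_2^2\lesssim2^JJ^3/\nu^2$. ∎

**The regression coefficient.** Jensen's inequality and $\int V\le2$ give
$$
\int w\lambda_0\ge\Lambda_0(1)\exp\Big\{-\frac{\int V\lambda_0}{\Lambda_0(1)}\Big\}\ge M^{-1}e^{-2M^2}.
$$
Differentiate (5) twice. For a lower bound, keep only the event $U=U'=1$, use $\cosh\ge1$, and apply Assumption 3. For an upper bound, use Assumption 2. This yields
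$$
\nabla\ell(\beta)=0,\qquad \alpha I_d\preceq\nabla^2\ell(b)\preceq\bar\alpha I_d\quad(|b|\le M). \tag{A.6}
$$

The rest is a standard stochastic approximation argument (cf. Nemirovski et al., 2009). A middle batch has $\nu\asymp N^{2/3}$, so $2^JJ^2\lesssim\nu$. Apply Lemma 3 to each coordinate. Given the earlier batches, $\nabla\widehat\ell_k(b_k)$ has bias of norm at most $\tau$ and total variance at most $\varsigma^2$, where
$$
\tau^2\lesssim dN^{-6/5},\qquad \varsigma^2\lesssim dJ(1+\eta)N^{-2/3}.
$$
By (A.6) and $\gamma_k\le1/\bar\alpha$, we have $|b_k-\gamma_k\nabla\ell(b_k)-\beta|\le(1-\gamma_k\alpha)|b_k-\beta|$. Let $e_k=\mathbb E|b_k-\beta|^2$, conditionally on the initial batch. Projection is a contraction and the square is convex, so
$$
e_{k+1}\le(1-\gamma_k\alpha)e_k+\gamma_k\tau^2/\alpha+\gamma_k^2\varsigma^2.
$$
Put $k_0=3\bar\alpha/\alpha$ and $s=k+k_0$, so that $\gamma_k\alpha=3/s$. Induction on $k$ gives
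$$
e_k\le M^2\Big(\frac{k_0}s\Big)^3+\frac{\tau^2}{\alpha^2}+\frac{6\varsigma^2}{\alpha^2s}.
$$
The induction step uses $(1-3/s)s^{-3}\le(s+1)^{-3}$ and $6/s-9/s^2\le6/(s+1)$. Take $k=k_*\asymp N^{1/3}$ and average over the initial batch using (A.2). Since $\alpha\asymp\rho$ and $d\le1/\rho$,
$$
\mathbb E|\widehat\beta-\beta|^2\lesssim\frac1{\rho^3N}+\frac{dJ}{\rho^2N}\lesssim\frac J{\rho^3N}.
$$

**The survivor function.** Write $R_\beta=R(\cdot,\beta)$. The function $\Pi R_\beta$ is a candidate in the definition of $\widetilde R$, so
$$
\|\widetilde R-R_\beta\|_1\le2\|\widehat R(\cdot,\widehat\beta)-R_\beta\|_1+\|\Pi R_\beta-R_\beta\|_1.
$$
The last term is $O(2^{-J})$ by monotonicity. The final batch is independent of $\widehat\beta$ and has $\nu\asymp N$. The bounds (A.4) and (A.5) hold for all $|a|\le M$, and $R$ is Lipschitz in $a$. Therefore
$$
\mathbb E\|\widetilde R-R_\beta\|_1^2\lesssim J^2/N+\mathbb E|\widehat\beta-\beta|^2.
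$$

Now condition on everything except the event reports of the final batch. The function $f=1_{[0,t]}/\widetilde R$ has bounded supremum and bounded total variation. By Lemma 1, $\widehat\Lambda(t)$ has conditional variance $O(J^2/N)$. Its conditional mean is
$$
\int\lambda_0R_\beta\,\Pi f=\int_0^t\lambda_0\frac{R_\beta}{\widetilde R}+O(2^{-J})=\Lambda_0(t)+O\big(\|\widetilde R-R_\beta\|_1+2^{-J}\big).
$$
Since $|\widehat S(t)-S_0(t)|\le|\widehat\Lambda(t)-\Lambda_0(t)|$, the theorem follows. ∎

## B. Proof of Theorem 2

Constants in this section may also depend on $d$, $r$ and $t_0$.

**Reduction to one bounded query.** The following is an averaged form of the information bound of Duchi et al. (2018); see also Edmonds et al. (2020).

**Lemma 4.** Let $c$ be a random index, and let $P_c,P_c'$ be laws of a record. Suppose that $\mathbb E_c(P_c'f-P_cf)^2\le s^2$ for every fixed measurable $f$ with $|f|\le1$. Then, for every non-interactive $\epsilon$-LDP mechanism, there is a value of $c$ at which the Kullback–Leibler divergence between the two laws of the release is at most $ne^\epsilon(e^\epsilon-1)^2s^2$.

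*Proof.* Fix the seed and a record $o_0$. The channel $Q_i(\cdot\mid o)$ has a jointly measurable density $q_z(o)\in[e^{-\epsilon},e^\epsilon]$ with respect to $Q_i(dz\mid o_0)$. The divergence for report $i$ is at most the $\chi^2$ divergence, which is at most
$$
e^\epsilon\int\{(P_c'-P_c)(q_z-1)\}^2\,Q_i(dz\mid o_0).
$$
The function $q_z-1$ does not depend on $c$ and is bounded by $e^\epsilon-1$. The average of the display over $c$ is thus at most $e^\epsilon(e^\epsilon-1)^2s^2$. Sum over the independent reports, average over the seed, and choose a $c$ at which the total does not exceed its mean. ∎

If $Ns^2$ is below a small constant, Pinsker's inequality makes the total variation distance at this $c$ at most $1/4$. Under one of the two laws, any estimator then errs by at least half the difference between the targets with probability at least $3/8$.

**A bump of small capacity.** Let $\chi_0$ be smooth, even and non-increasing on $[0,\infty)$, equal to 1 on $[-\frac12,\frac12]$ and to 0 outside $[-1,1]$. Put
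$$
L=\Big\lfloor\frac{\log_2N}{8(r+1)}\Big\rfloor,\qquad h=2^{-L},\qquad \chi(t)=\frac1L\sum_{l=L+1}^{2L}\chi_0(2^lt).
$$
Then $0\le\chi\le1$, $\chi=1$ near 0, $\chi=0$ outside $[-h,h]$, and $\|\chi'\|_1=2$. Its derivatives up to order $r+1$ are $O(N^{1/4})$.

For $g$ supported in $[0,1]$ with $|g|\le1$, define
$$
g^\sharp(c)=\int\chi'(t-c)g(t)\,dt,\qquad g^\flat(c)=-\int_c^\infty\chi'(t-c)g(t)\,dt.
$$
Clearly $|g^\flat|\le1$. The Fourier transform of $\chi_0'$ at $u$ is $O\{\min(|u|,|u|^{-1})\}$. That of $\chi'$ is therefore bounded by a constant times $L^{-1}\sum_l\min(2^{-l}|u|,2^l/|u|)\lesssim L^{-1}$. By Plancherel's theorem,
$$
\int g^\sharp(c)^2\,dc\lesssim L^{-2}. \tag{B.1}
$$

**The hypotheses for the coefficient.** Let $X$ be uniform on $\{0,d^{-1/2}\}^d$, and call $G=\sqrt d\,X_1\in\{0,1\}$ the arm. Take $K=L$ independent uniform points $c=(c_1,\dots,c_K)$ in $[0,1]$. Let $F$ be their empirical distribution function, and put
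$$
D=\sup_{0\le t\le1}|F(t)-t|,\qquad \Gamma(t)=\sum_{k=1}^K\chi(t-c_k).
$$
Call $c$ *separated* if its points are more than $2h$ from each other and from 0 and 1. This has probability $1-O(K^2h)\ge1/2$.

For separated $c$ and $0\le\Delta\le LN^{-1/2}$, define a model $P_{\Delta,c}$ with $\Lambda_0(t)=t+\Delta\Gamma(t)$ as follows.

- In arm 0, the cumulative hazard is $\Lambda_0$, and $C=1$.
- In arm 1, the cumulative hazard is $(1-\Delta)\Lambda_0$, and $\Pr(C>t\mid X)=e^{-(1+\Delta)F(t)}$ for $t<1$.

This is a Cox model with $\beta=(\sqrt d\log(1-\Delta),0,\dots,0)$ and $\|\lambda_0-1\|_{C^r}=O(\Delta N^{1/4})=o(1)$. The probabilities of $U=1$ in the two arms are $e^{-1}$ and $e^{-2}$, for every $\Delta$. Hence $\Pr(U=1)>1/4$ and $\operatorname{Var}(X\mid U=1)\succeq e(1+e)^{-2}d^{-1}I_d\succeq I_d/(6d)$. The model therefore belongs to $\mathcal P_r$.

Given the arm, the rest of the observed law has three parts:
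$$
\begin{aligned}
&\text{event density in arm 0:}&&(1+\Delta\Gamma')e^{-t-\Delta\Gamma},\\
&\text{event density in arm 1:}&&(1-\Delta)(1+\Delta\Gamma')e^{-(1-\Delta)(t+\Delta\Gamma)-(1+\Delta)F},\\
&\text{censored mass at $c_k$ in arm 1:}&&e^{-(1-\Delta)(c_k+\Delta)-(1+\Delta)F(c_k-)}\{1-e^{-(1+\Delta)/K}\}.
\end{aligned}
$$
The second derivatives in $\Delta$ are $O(1+|\Gamma'|)$ for the densities and $O(1/K)$ for each mass. Since $\|\Gamma'\|_1=2K$, every $f$ with $|f|\le1$ satisfies
$$
P_{\Delta,c}f-P_{0,c}f=\Delta\dot P_cf+O(K\Delta^2), \tag{B.2}
$$
where the dot denotes the derivative at $\Delta=0$.

**The first-order term.** Let $g_G(t)=e^{-t}\mathbb E\{f(t,1,X)\mid G\}$ on $[0,1]$, and let it vanish elsewhere. Neither $g_0$ nor $g_1$ depends on $c$. At $\Delta=0$, the logarithmic derivative of the mass at $c_k$ is
$$
c_k-1-F(c_k-)+\frac{1/K}{e^{1/K}-1}=O(D+1/K).
$$
Differentiating the two densities then gives
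$$
2\dot P_cf=\int(\Gamma'-\Gamma)g_0+\int(\Gamma'-\Gamma-1+t-F)e^{-F}g_1+O(D+1/K).
$$
Within distance $h$ of $c_k$, we have $e^{-F(t)}=e^{-F(c_k-)}\{1-(1-e^{-1/K})1(t\ge c_k)\}$. Hence
$$
\int\Gamma'e^{-F}g_1=\sum_ke^{-F(c_k-)}\big\{g_1^\sharp(c_k)+(1-e^{-1/K})g_1^\flat(c_k)\big\}.
$$
Using $\int\Gamma\le2Kh$, $|F(t)-t|\le D$ and $|F(c_k-)-c_k|\le D$, we arrive at
$$
|\dot P_cf|\lesssim|W_1|+|W_2|+W_3+D+K^{-1}+Kh, \tag{B.3}
$$
where
$$
\begin{aligned}
W_1&=\sum_k\{g_0^\sharp(c_k)+e^{-c_k}g_1^\sharp(c_k)\},\\
W_2&=\frac1K\sum_ke^{-c_k}g_1^\flat(c_k)-\int e^{-t}g_1(t)\,dt,\\
W_3&=D\sum_k|g_1^\sharp(c_k)|.
\end{aligned}
$$
The integral in $W_2$ is the direct effect of changing the hazard ratio. The sum in $W_2$, created by the censoring atoms, cancels it on average.

We bound the second moment of the right side of (B.3) for unconditioned uniform points. Conditioning on separation at most doubles it. For $t\in[h,1-h]$,
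$$
\int_0^1\chi'(t-u)\,du=0,\qquad -\int_0^t\chi'(t-u)\,du=1.
$$
Also, $e^{-u}=e^{-t}+O(h)$ wherever $\chi'(t-u)\ne0$. By Fubini's theorem and $\|\chi'\|_1=2$, each summand of $W_1$ has mean $O(h)$, and so does $W_2$. Independence, (B.1) and $|g_1^\flat|\le1$ now give
$$
\mathbb EW_1^2\lesssim K/L^2+K^2h^2,\qquad \mathbb EW_2^2\lesssim1/K+h^2.
$$
The inequality $\Pr(D>x)\le2e^{-2Kx^2}$ (Massart, 1990) gives $\mathbb ED^2\le1/K$. Moving one point changes $D$ by at most $1/K$, so $\mathbb E(D^2\mid c_k)\lesssim1/K$. By the Cauchy–Schwarz inequality and (B.1),
$$
\mathbb EW_3^2\le K\sum_k\mathbb E\{D^2g_1^\sharp(c_k)^2\}\lesssim K/L^2.
$$

By (B.2), Lemma 4 therefore applies to $P_{0,c}$ and $P_{\Delta,c}$, with $c$ conditioned to be separated, and with
$$
s^2\lesssim\Delta^2\Big(\frac K{L^2}+\frac1K+K^2h^2\Big)+K^2\Delta^4\lesssim\frac{\Delta^2}L+L^2\Delta^4.
$$
Take $\Delta=a_0\sqrt{L/N}$ for a small constant $a_0$. Then $Ns^2\lesssim a_0^2+o(1)$, while the two coefficients are at least $\Delta$ apart. This proves the first bound.

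**The hypotheses for the survival probability.** Let $X$, if present, have the same law as above and be independent of $(T,C)$. Draw a single point $c$ uniformly from $[t_0/3,2t_0/3]$. Set
$$
\lambda_0(t)=1+\Delta\chi'(t-c)\{1+1(t>c)\},\qquad \Pr(C=1)=\tfrac12e^{-\Delta}=1-\Pr(C=c).
$$
The hazard is smooth because $\chi'$ vanishes near 0. Writing $\chi$ for $\chi(t-c)$, we have $\Lambda_0(t)=t+\Delta\chi$ for $t\le c$, and $\Lambda_0(t)=t-\Delta+2\Delta\chi$ for $t>c$. Once $h<t_0/3$, it follows that $S_0(t_0)=e^{\Delta-t_0}$ and $\Pr(U=1)=1/(2e)>1/6$. The model lies in $\mathcal P_r$ for $0\le\Delta\le LN^{-1/2}$.

The event density is $(1+\Delta\chi')e^{-t-\Delta\chi}$ before $c$ and $(\frac12+\Delta\chi')e^{-t-2\Delta\chi}$ after $c$. The censored mass at $c$ is
$$
(1-\tfrac12e^{-\Delta})e^{-c-\Delta}=\tfrac12e^{-c}+O(\Delta^2).
$$
With $g(t)=e^{-t}\mathbb Ef(t,1,X)$ on $[0,1]$, we obtain
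$$
P_{\Delta,c}f-P_{0,c}f=\Delta g^\sharp(c)+O(\Delta h+\Delta^2).
$$
By (B.1), Lemma 4 applies with $s^2\lesssim\Delta^2/L^2+\Delta^4$. Take $\Delta=a_0L/\sqrt N$ with $a_0$ small. The two survival probabilities differ by at least $\Delta/e$, which proves the second bound. ∎

## C. Proof of Theorem 3

In Sections C and D, constants may also depend on $d$ and $\rho$. To obtain uniformity, we argue along an arbitrary sequence of models in $\mathcal P$ and of pairs $(n,\epsilon)$ with $N\to\infty$. Moments are conditional on the initial and middle batches. By (A.2), we may assume $\eta\le1$. All derivatives are evaluated at $\widehat\beta$.

**Linearization.** Let $H=\nabla^2\ell$, whose eigenvalues lie in $[\alpha,\bar\alpha]$. By Theorem 1 and Lemma 3, each of $\widehat\beta-\beta$, $\widehat H-H$, $\nabla\mathcal E_1$ and $\nabla\mathcal E_2$ is $O_p(\sqrt{J/N})$. Both $\nabla\mathcal E_3$ and $\nabla(\bar\ell-\ell)$ are $o_p(N^{-1/2})$. The third derivatives of $\ell$ are bounded and $\nabla\ell(\beta)=0$, so
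$$
\nabla\ell(\widehat\beta)=\widehat H(\widehat\beta-\beta)+O_p(J/N). \tag{C.1}
$$
Substituting in (10) gives
$$
\check\beta-\beta=-H^{-1}(\nabla\mathcal E_1+\nabla\mathcal E_2)+o_p(N^{-1/2}). \tag{C.2}
$$
Define $x_i$ as $\widehat x_i$ with $\bar R$ in place of $\widehat R$, and $y_i$ as $\widehat y_i$ with $\bar A$ in place of $\widehat A$. Then $\nabla\mathcal E_1$ and $\nabla\mathcal E_2$ are the centred averages of the two independent samples $(x_i)$ and $(y_i)$. Put $\Omega=\operatorname{Var}(x_i)+\operatorname{Var}(y_i)$. As in the proof of Lemma 3, Lemmas 1 and 2 give
$$
\|\kappa^2\Omega\|\lesssim J,\qquad \mathbb E|\kappa x_i|^4+\mathbb E|\kappa y_i|^4\lesssim J^3. \tag{C.3}
$$

**Non-degeneracy and the normal limit.** Let $v$ be a unit vector and $a=-\widehat\beta/2$. We can write
$$
\kappa v^\top x_i=B\{G_1\cos(\omega^\top a+\phi)+G_2\sin(\omega^\top a+\phi)\},
$$
where $G_1$ and $G_2$ depend only on $(j,\sigma,\omega)$, and
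$$
G_2=e^{(1+|a|^2)/2}(v^\top\omega)\,p_j^{-1}\sum_{I\in\mathcal D_j}\sigma_I(w\bar R)_I.
$$
Given $(j,\sigma,\omega,\phi)$, the bit $B$ has variance at least $1-\kappa^2\gtrsim1$. Averaging over $\phi$, we find
$$
\operatorname{Var}(\kappa v^\top x_i)\gtrsim\mathbb EG_2^2\ge\|w\bar R\|_*^2\ge\Big(\int w\bar R\Big)^2\gtrsim1.
$$
The last step uses $\int w\ge e^{-2}$, $R\ge e^{-M}/M$ and $\|\bar R-R\|_1\lesssim2^{-J}$. Thus the eigenvalues of $\kappa^2\Omega$ are bounded away from zero.

Put $\Sigma=m^{-1}H^{-1}\Omega H^{-1}$, so that $v^\top\Sigma v\gtrsim1/N$. By (C.3), the fourth-moment Lyapunov ratio for the linear term in (C.2) is $O(J^3/m)\to0$. That term, standardized, is conditionally asymptotically normal, and hence also unconditionally. Therefore $v^\top(\check\beta-\beta)/(v^\top\Sigma v)^{1/2}\to\mathcal N(0,1)$ in distribution.

**The variance estimator.** By (C.3), the sample covariance matrices of $\kappa x_i$ and $\kappa y_i$ have error $O_p(\sqrt{J^3/m})$. The argument for $\mathcal E_3$ in Lemma 3, with one factor replaced by a single report, gives
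$$
\mathbb E|\kappa(\widehat x_i-x_i)|^2+\mathbb E|\kappa(\widehat y_i-y_i)|^2\lesssim2^JJ^3/N.
$$
By the Cauchy–Schwarz inequality, $\kappa^2(\widehat\Omega-\Omega)=O_p(J^2N^{-1/5})$. Combined with the bound on $\widehat H-H$, this yields $N(\widehat\Sigma-\Sigma)=o_p(1)$. The studentized limit follows, and (C.3) gives $\widehat\Sigma=O_p(J/N)$.

**Regular censoring.** It suffices to show that $\|wf\|_*=O_p(1)$, uniformly over the functions $f$ in Lemma 2. Lemma 1 then gives $\kappa^2\Omega=O_p(1)$.

If $I$ contains no atom of $C$, then $\mu(I)\le\Pr(T\in I)+\Pr(C\in I)=O(|I|^\gamma)$ for some $\gamma>0$. The sum of $\mu(I)^2$ over these intervals at level $j$ is $O(2^{-\gamma j})$.

Only boundedly many intervals at each level contain an atom $c$ of $C$. For them, $\mu(\{c\})>0$ and $V_I\ge(j+1)[\mu(\{c\})-\sqrt\eta]$. By (A.2), $J\sqrt\eta=o_p(1)$.

Now use (A.3) and $(\widetilde\mu+\mu)^2\le8\mu^2+2(\widetilde\mu-\mu)^2$. For some $\gamma'>0$, with probability tending to one and for all $0\le j<J$,
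$$
\sum_{I\in\mathcal D_j}(wf)_I^2\le O(e^{-\gamma'j})+2\sum_{I\in\mathcal D_j}\{\widetilde\mu(I)-\mu(I)\}^2.
$$
Apply the two bounds in (2) to the two terms respectively. This gives $\|wf\|_*^2\le O(1)+8J\eta=O_p(1)$. ∎

## D. Proof of Theorem 4

Apply the procedure of Section 2 to half of the individuals. Let $\widehat A$, $\widehat R$, $\widehat\ell$ and $\widehat H$ come from its final batch. Publish the function
$$
\Psi(u,\delta,x)=\nabla_b\Big[\delta e^{-b^\top x/2}\,\Pi\{w\widehat R(\cdot,b/2)\}(u)+e^{b^\top x/2}\,\Pi\Big\{\int_0^{\cdot}w(t)\widehat A(t,-b/2)\,dt\Big\}(u)\Big]_{b=\widehat\beta}.
$$
Given the first round, its mean at a new record is $P\Psi=\nabla\int w(\bar A\widehat R+\widehat A\bar R)$. By Lemma 3,
$$
P\Psi-\nabla\widehat\ell(\widehat\beta)=\nabla\bar\ell(\widehat\beta)-\nabla\mathcal E_3=\nabla\ell(\widehat\beta)+o_p(N^{-1/2}). \tag{D.1}
$$

We next bound $\Psi$. The functions $\partial(\widehat R-\bar R)$ and $u\mapsto\int_0^uw\,\partial(\widehat A-\bar A)$ are continuous and linear on cells. Their suprema are therefore attained among $2^J+1$ grid points. Each summand of $V$ has total variation at most 2, so $w1_{[0,u]}$ has total variation $O(J)$. By part 2 of Lemma 1, both functions have second moment $O(J^4/N)$ at each grid point. Their squared suprema thus have mean $O(2^JJ^4/N)\to0$. It follows that $\Psi_{\max}$, the largest $\ell_1$ norm of $\Psi$ over all possible records, is $O_p(1)$. This number is computable from the first round.

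Each remaining individual releases $\Psi(O_i)$ plus independent Laplace noise of scale $2\Psi_{\max}/\epsilon$ in each coordinate. This channel is $\epsilon$-LDP for every outcome of the first round. The average $\bar\Psi$ of these releases equals $P\Psi+O_p(N^{-1/2})$. By (C.1) and (D.1),
$$
\widehat\beta-\widehat H^{-1}\{\bar\Psi-\nabla\widehat\ell(\widehat\beta)\}=\beta+O_p(N^{-1/2}).
$$
Every bound used is uniform over $\mathcal P$. ∎
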